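# Unary Contexts and Undecidability for Higher-Order Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical strong equivalence theorem of Answer Set Programming (ASP) has two halves. Two propositional programs are interchangeable in every context iff they have the same here-and-there models. Moreover, it suffices to try *unary* contexts, which consist of facts and of rules with one positive body atom. The first half was recently lifted to $\mathcal{HOL}$, a higher-order language with an equilibrium semantics in which every type denotes a finite set. Strong equivalence of $\mathcal{HOL}$ programs is therefore decidable. We show that the second half cannot be lifted: equivalence under unary contexts is $\Pi^0_1$-complete, already for non-recursive programs of order three that differ in one rule. The same holds if the single body literal of a context rule may be negative. In both cases, no computable function bounds the size of a smallest separating context. In contrast, unary contexts do characterize strong equivalence once two fixed rules are added to them. Finally, we prove that definability by stratified programs with at most one literal per body is decidable up to order two and undecidable at order three.

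**Keywords:** Higher-Order Logic Programming, Strong Equivalence, Definability, Undecidability.

## 1 Introduction

Equilibrium logic (Pearce 1999) describes answer sets as certain minimal models in the logic of here-and-there (HT). Its best-known application is the theorem of Lifschitz et al. (2001), according to which three conditions on propositional programs $\mathsf P_1,\mathsf P_2$ are equivalent:

1. $\mathsf P_1\cup\mathsf C$ and $\mathsf P_2\cup\mathsf C$ have the same answer sets for every program $\mathsf C$, called the *context*.
2. The same holds for every *unary* context, that is, one made of facts and rules $\mathsf a\leftarrow\mathsf b$.
3. $\mathsf P_1$ and $\mathsf P_2$ have the same HT models.

The second condition makes strong equivalence a robust notion, since all classes of contexts that include the unary ones induce the same relation. Unary contexts remain sufficient even when the atoms allowed in heads and bodies are restricted (Woltran 2008).

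Higher-order ASP was introduced by Bogaerts et al. (2024). Charalambidis et al. (2026) gave an equilibrium semantics to $\mathcal{HOL}$, its version over the Boolean base type. They showed that stratified programs define all total elements of the semantic domains, and used this to prove that conditions 1 and 3 are equivalent at every order. As the domains are finite, strong equivalence is decidable. They do not consider condition 2, and their separating contexts use negation and long bodies.

Can these constructions be improved so that they yield unary contexts? A higher-order unary rule is quite expressive, because its single atom may be a deeply nested application. And if unary contexts are too weak, does the equivalence that they induce at least have an effective finite semantics of its own? We answer both questions negatively. Call a program *conjunction-free* if each of its bodies has at most one literal, positive or negative. Our contributions are the following:

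- We prove that equivalence under unary contexts and equivalence under conjunction-free contexts are both $\Pi^0_1$-complete (Theorem 5.2). The programs being compared are non-recursive, have order three, and differ in one rule. As in the definition of strong equivalence, contexts may use auxiliary predicates. Thus, restricting the contexts turns a decidable question about finite domains into an undecidable one.

- We determine the order at which definability becomes undecidable. Whether a given relation is definable by a stratified conjunction-free program is decidable for types of order at most two, and undecidable at order three (Theorem 4.2).

- We identify what unary contexts lack. They characterize strong equivalence when supplemented by one rule for binary conjunction and one for negation, and neither rule can be omitted, even at order one (Propositions 3.1 and 3.2).

The lower bound is a counterpart for equilibrium logic of Loader's theorems on $\lambda$-definability and finitary PCF (Loader 2001a; 2001b). Section 6 explains the connection and the differences. All proofs are given in the appendices.

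## 2 $\mathcal{HOL}$ and its Equilibrium Semantics

In this section we recall the framework of Charalambidis et al. (2026).

**Definition 2.1.** *Types* are given by $\pi:=o\mid(\pi_1\to\pi_2)$. The *order* of $o$ is $0$. For $n\ge1$, the order of $\pi_1\to\cdots\to\pi_n\to o$ is one more than the largest order of a $\pi_i$. We write $o^k\to\pi$ for $o\to\cdots\to o\to\pi$ with $k\ge 0$ leading copies of $o$.

*Expressions* are built from typed predicate variables and predicate constants by application. A *literal* is $\mathsf E$ or ${\sim}\mathsf E$, where $\mathsf E$ is an expression of type $o$. A *rule* has the form $\mathsf q\,\overline{\mathsf R}\leftarrow\mathsf B$, where $\mathsf q$ is a constant, $\overline{\mathsf R}$ is a list of distinct variables, $\mathsf q\,\overline{\mathsf R}$ has type $o$, and $\mathsf B$ is a possibly empty list of literals. Variables that occur only in $\mathsf B$ are *existential*. A *program* is a finite set of rules. Its order is the largest order of a constant or variable in it.

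**Definition 2.2.** Let $[\![o]\!]=V=\{\mathbf f,\mathbf t^*,\mathbf t\}$. The *truth ordering* is $\mathbf f<\mathbf t^*<\mathbf t$. The *justification ordering* $\preceq$ has $\mathbf t^*\prec\mathbf t$ as its only strict pair. The domain $[\![\pi_1\to\pi_2]\!]$ consists of the $\preceq$-monotonic functions from $[\![\pi_1]\!]$ to $[\![\pi_2]\!]$, with both orderings taken pointwise. The values $\mathbf f$ and $\mathbf t$ are *total*, and a function is total if it sends total arguments to total results.

We regard an element of $[\![\pi_1\to\cdots\to\pi_n\to o]\!]$ as a $\preceq$-monotonic map from argument tuples to $V$. The *collapse* $\widehat d$ of $d$ is obtained by changing every output $\mathbf t^*$ to $\mathbf t$. We write $d\approx e$ if $\widehat d=\widehat e$.

**Definition 2.3.** An *interpretation* $\mathcal I$ gives values to the constants, and a *state* $s$ gives values to the variables. The value $[\![\mathsf E]\!]_s(\mathcal I)$ of an expression is computed by function application. Negation is given by ${\sim}\mathbf f=\mathbf t$ and ${\sim}\mathbf t^*={\sim}\mathbf t=\mathbf f$. The value of a body is the $\le$-minimum of its literals, or $\mathbf t$ if it is empty.

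An interpretation is a *model* of a program if, for every rule and state, the value of the body is $\le$ that of the head. A *minimal model* is a model that is minimal under the pointwise ordering $\preceq$. An *equilibrium model* is a minimal model that gives every constant a total value.

A program is *stratified* if its constants can be given natural numbers, called strata, such that in each rule every constant of the body has a stratum at most that of the head. The inequality must be strict for constants that occur in a negative literal or inside an argument of an application. A program is *non-recursive* if all the inequalities can be made strict.

**Theorem 2.1** (Charalambidis et al. 2026; Lemma 3.1, Theorem 3.1 with its proof, Theorems 4.1 and 5.1).

(a) Let $\mathsf P'$ consist of the rules of $\mathsf P$ whose head constant lies in a given set, and suppose that $\mathsf P'$ mentions only constants from that set. Then every equilibrium model of $\mathsf P$, restricted to the set, is an equilibrium model of $\mathsf P'$.

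(b) A stratified program $\mathsf P$ has exactly one equilibrium model $\mathcal M_{\mathsf P}$. It is reached from the everywhere-$\mathbf f$ interpretation by treating the strata in increasing order and repeating, for the constants of the current stratum and until nothing changes, the update
$$\mathcal I(\mathsf q)\,\bar d\;:=\;\max\{[\![\mathsf B]\!]_s(\mathcal I)\mid(\mathsf q\,\overline{\mathsf R}\leftarrow\mathsf B)\in\mathsf P,\ s(\overline{\mathsf R})=\bar d\},\tag{1}$$
where $\max\emptyset=\mathbf f$. In particular, $\mathcal M_{\mathsf P}$ satisfies (1) as an equation.

(c) Every total element $d$ is *definable* by a stratified program $\mathsf P$, meaning that $d=\mathcal M_{\mathsf P}(\mathsf q)$ for some constant $\mathsf q$.

(d) Programs $\mathsf P_1,\mathsf P_2$ have the same models iff they are *strongly equivalent*, meaning that $\mathsf P_1\cup\mathsf C$ and $\mathsf P_2\cup\mathsf C$ have the same equilibrium models for every program $\mathsf C$.

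## 3 Unary and Conjunction-Free Contexts

In this section we introduce the classes of contexts that we study and the main tool for reasoning about them.

**Definition 3.1.** A program is *conjunction-free* if each body has at most one literal. It is *unary* if, in addition, it has no negative literals. It is *plain* if it is unary, is non-recursive, and has no existential variables.

These notions place no restriction on the arity or order of predicates.

**Definition 3.2.** A context $\mathsf C$ *separates* $\mathsf P_1$ and $\mathsf P_2$ if $\mathsf P_1\cup\mathsf C$ and $\mathsf P_2\cup\mathsf C$ have different sets of equilibrium models. For a class $\mathcal C$ of programs, we write $\mathsf P_1\equiv_{\mathcal C}\mathsf P_2$ if no member of $\mathcal C$ separates them.

Unary contexts are only two rules away from full power. Let $\mathsf L$ be the program
$$\mathsf{and}\ \mathsf R\ \mathsf Q\leftarrow\mathsf R,\mathsf Q\qquad\qquad\mathsf{neg}\ \mathsf R\leftarrow{\sim}\mathsf R.$$

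**Proposition 3.1.** Two programs that do not mention $\mathsf{and}$ or $\mathsf{neg}$ are strongly equivalent iff no context $\mathsf L\cup\mathsf C$ with $\mathsf C$ unary separates them.

The next two examples, both of order one, show that each rule of $\mathsf L$ is needed. Let $\nu\in[\![o\to o]\!]$ be double negation, so that $\nu(v)=\widehat v$.

**Example 3.1.** Let $\mathsf P_1$ consist of
$$\mathsf r\,\mathsf R\,\mathsf Q\leftarrow\mathsf Q\qquad\mathsf r\,\mathsf R\,\mathsf Q\leftarrow\mathsf p\,\mathsf R\,\mathsf Q\qquad\mathsf r\,\mathsf R\,\mathsf Q\leftarrow\mathsf p\,\mathsf Q\,\mathsf R,$$
and let $\mathsf P_2$ extend it with
$$\mathsf r\,\mathsf R\,\mathsf Q\leftarrow\mathsf R,\ \mathsf p\,\mathsf R\,\mathsf R,\ \mathsf N\,\mathsf Q,\ {\sim}(\mathsf N\,\mathsf Z),\ {\sim}\mathsf Z.$$
The context $\mathsf C=\{\mathsf p\,\mathsf R\,\mathsf Q\leftarrow\mathsf R,\mathsf Q\}$ separates them. Indeed, $\mathcal M_{\mathsf P_1\cup\mathsf C}$ violates the additional rule when $\mathsf R,\mathsf Q,\mathsf N,\mathsf Z$ have the values $\mathbf t,\mathbf t^*,\nu,\mathbf f$. □

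**Example 3.2.** Let $\mathsf P_1=\{\mathsf r\,\mathsf Q\leftarrow\mathsf Q\}$, and let $\mathsf P_2$ extend it with
$$\mathsf r\,\mathsf Q\leftarrow\mathsf p\,\mathsf Z,\ {\sim}\mathsf Z,\ {\sim}(\mathsf p\,\mathsf Q).$$
The context $\mathsf C=\{\mathsf p\,\mathsf R\leftarrow{\sim}\mathsf R\}$ separates them, since $\mathcal M_{\mathsf P_1\cup\mathsf C}$ violates the additional rule when $\mathsf Q,\mathsf Z$ have the values $\mathbf t^*,\mathbf f$. □

**Proposition 3.2.** No conjunction-free context separates the programs of Example 3.1. No negation-free context separates those of Example 3.2.

To reason about all conjunction-free contexts at once, we use logical relations (Plotkin 1980). Given a possibly infinite index set $X$, we call the elements of $V^X$ *rows*.

**Definition 3.3.** Let $U\subseteq V^X$ be upward closed under the pointwise truth ordering. The relations $S_\pi\subseteq[\![\pi]\!]\times[\![\pi]\!]\times[\![\pi]\!]^X$ are defined by induction on $\pi=\pi_1\to\cdots\to\pi_n\to o$. A triple $(d,d',e)$ belongs to $S_\pi$ iff $d\approx d'$ and, for all $(a_i,a'_i,b_i)\in S_{\pi_i}$ with $1\le i\le n$,
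$$d\,\bar a=\mathbf t\ \text{ and }\ d'\,\bar a'=\mathbf t^*\quad\text{imply}\quad(e_x\,\bar b_x)_{x\in X}\in U.$$
Here $\bar b_x$ lists the $x$-components of $b_1,\dots,b_n$. We call the triples in $S_\pi$ *related*, and use the same word componentwise for tuples.

In particular, $(v,v',w)\in S_o$ iff $v\approx v'$ and, in case $(v,v')=(\mathbf t,\mathbf t^*)$, the row $w$ lies in $U$.

**Lemma 3.1 (Invariance).** Let $\mathcal M$ be a minimal model of a conjunction-free program. For all $X$ and $U$ as above and every constant $\mathsf q$, the triple $(\mathcal M(\mathsf q),\mathcal M(\mathsf q),(\mathcal M(\mathsf q))_{x\in X})$ is related.

Notice that the program need not be stratified, and that $\mathcal M$ need not be total.

## 4 Two Definability Theorems for Conjunction-Free Programs

In this section we show that, without conjunction, Theorem 2.1(c) has no effective replacement.

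An instance of the *word problem for semigroups* consists of a finite alphabet $\Sigma$, a finite set $\mathcal E$ of equations between nonempty words, and two nonempty words $u,u'$. It is *positive* if $u$ can be rewritten to $u'$ by using the equations in either direction. The set of positive instances is $\Sigma^0_1$-complete (Post 1947).

A *specification* $\Phi$ for a type $\pi$ is a set of pairs $(\bar d,v)$, where $\bar d$ is an argument tuple for $\pi$ and $v\in V$. An element $e\in[\![\pi]\!]$ *meets* $\Phi$ if $e\,\bar d=v$ for all these pairs.

**Theorem 4.1.** From an instance of the word problem one can compute a type $\pi$ of order three and a specification $\Phi$ for $\pi$ such that, for a constant $\mathsf p:\pi$, the following hold.

1. If the instance is positive, then $\mathcal M_{\mathsf C}(\mathsf p)$ meets $\Phi$ for some plain program $\mathsf C$ of order three.
2. Otherwise, no conjunction-free program has a minimal model $\mathcal M$ in which $\mathcal M(\mathsf p)$ meets $\Phi$.

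We describe the idea informally. The instance is first turned into finitely many rules for extending labelled graphs, in such a way that it is positive iff the rules can produce an edge labelled $\mathit{stop}$. The predicate $\mathsf p$ receives one argument $\mathsf G_\rho$ for each graph rule $\rho$. A vertex is represented by three Boolean variables. To apply $\rho$, a program calls $\mathsf G_\rho$ on the variables of some existing vertices and on a continuation, whose parameters represent the new vertices. The graph is thus stored in the parameter lists of auxiliary predicates, and these can be arbitrarily long.

**Example 4.1.** Let $\mathcal E$ be empty, and let $u=u'$ be a single letter. One graph rule creates two vertices, and a second one joins them by a $\mathit{stop}$ edge. The corresponding program is:
$$\begin{array}{lcl}
\mathsf p\ \mathsf G_1\,\mathsf G_2&\leftarrow&\mathsf G_1\,(\mathsf q_1\,\mathsf G_1\,\mathsf G_2)\\
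\mathsf q_1\,\mathsf G_1\,\mathsf G_2\,\mathsf Z_1\cdots\mathsf Z_6&\leftarrow&\mathsf G_2\,\mathsf Z_1\cdots\mathsf Z_6\,(\mathsf q_2\,\mathsf G_1\,\mathsf G_2\,\mathsf Z_1\cdots\mathsf Z_6)\\
\mathsf q_2\,\mathsf G_1\,\mathsf G_2\,\mathsf Z_1\cdots\mathsf Z_6&\leftarrow&\mathsf Z_1
\end{array}$$
□

The specification tests $\mathsf p$ on finitely many argument tuples. Most of them check that each graph rule is applied at a genuine match, using homomorphisms into graphs with at most three vertices. Three further tuples use the value $\mathbf t^*$ to prevent a program from passing constants, negated expressions or nested calls in place of vertices, and from postponing the last step forever by recursion. Lemma 3.1 makes this precise without any analysis of the program's syntax.

**Theorem 4.2.** The problem of deciding whether a given total $d\in[\![\pi]\!]$ is definable by a stratified conjunction-free program is decidable when $\pi$ ranges over the types of order at most two. It is undecidable when $\pi$ ranges over the types of order three.

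In both parts, the defining program may use auxiliary predicates of any order.

## 5 The Undecidability Theorem for Unary Contexts

In this section we turn Theorem 4.1 into a statement about program equivalence. We need two programs that a context can separate only by making $\mathsf p$ meet $\Phi$.

There are two difficulties. First, the programs must refer to the elements listed in $\Phi$. They cannot simply define them by Theorem 2.1(c), because the context could call the defining predicates and obtain conjunction from them. Second, $\Phi$ requires some values to be exactly $\mathbf t^*$, which a $\preceq$-monotonic body cannot test.

We resolve the first difficulty by naming semantic elements with *head variables*. We resolve the second by dividing the test between rules: the rules common to both programs impose the upper bounds, and one additional rule imposes the lower bounds. Example 3.1 is a small case of this pattern.

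**Theorem 5.1.** From an instance of the word problem one can compute non-recursive programs $\mathsf P_1\subset\mathsf P_2$ of order three, over two predicate constants, such that $\mathsf P_1$ is plain, $\mathsf P_2$ has one more rule, and the following hold.

1. If the instance is positive, then a plain context of order three separates $\mathsf P_1$ and $\mathsf P_2$.
2. Otherwise, no conjunction-free context separates them.

The gap between the two cases gives our main result for many classes of contexts simultaneously.

**Theorem 5.2.** Let $\mathcal C$ be a class of conjunction-free programs that contains all plain programs of order three. Then $\equiv_{\mathcal C}$ is $\Pi^0_1$-hard, already on pairs of the form described in Theorem 5.1. If membership in $\mathcal C$ is decidable, then $\equiv_{\mathcal C}$ is $\Pi^0_1$-complete. In particular, this holds for the class of unary programs and for the class of conjunction-free programs.

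Define the *size* of a program as its number of symbols, type annotations included.

**Corollary 5.1.** Let $\mathcal C$ be the class of unary programs or the class of conjunction-free programs. No computable function of $\mathsf P_1$ and $\mathsf P_2$ bounds the size of a smallest separating context in $\mathcal C$ for all pairs with $\mathsf P_1\not\equiv_{\mathcal C}\mathsf P_2$.

The threshold on body length is exact. By Proposition 3.1, contexts with at most two literals per body induce strong equivalence, which is decidable.

## 6 Where Does the Undecidability Come From?

Undecidable equivalence problems are known in first-order ASP. For example, uniform equivalence of non-ground programs is undecidable over an infinite domain of individuals (Eiter et al. 2005). In $\mathcal{HOL}$ there are no individuals, and a given pair of programs has only finitely many relevant interpretations. What is unbounded is the auxiliary vocabulary of the context. Theorem 2.1(c) makes this harmless for arbitrary contexts, because they can define every total element. For unary contexts one has to know *which* elements can be defined.

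The closest earlier results come from the $\lambda$-calculus. Loader (2001a) proved that $\lambda$-definability in finite full type hierarchies is undecidable, and Joly (2005) extended this to a two-element base set. Loader (2001b) proved that observational equivalence in finitary PCF is undecidable. The idea of representing rewriting steps by functionals that a term receives as arguments is Loader's. Evaluating one term in a growing family of environments is characteristic of intersection type inhabitation (Urzyczyn 1999; Salvati et al. 2012). Simulating the word problem by graph rules is a standard technique for database constraints (see Grahne and Thomo 2003). The binary relation used for Example 3.2 adapts one of Ong and Wagner (2019) for higher-order Horn clauses.

These theorems do not transfer directly, because undecidability of definability need not survive an extension of the language. Conjunction-free programs add to the $\lambda$-terms disjunction, negation, existential quantification at all types, and unstratified recursion with several equilibrium models. They even express classical conjunction, by De Morgan's law. What they cannot express is the HT conjunction $\min$, and with that one addition every total element becomes definable. Lemma 3.1 and the three-valued tests show that undecidability survives all the other additions together.

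Several questions remain open. We do not know whether equivalence under unary contexts is decidable for programs of order one or two; Theorem 4.2 settles the order threshold only for definability. We also do not know whether equivalence under negation-free contexts is decidable, although Proposition 3.2 shows that it differs from strong equivalence. Finally, one can ask the same questions for the fixpoint semantics of Bogaerts et al. (2024).

## Appendix A Proofs of Section 3

We use the following elementary facts throughout.

- We have $d\preceq\widehat d$, and $\widehat d$ is total. If $d\preceq e$, then $d\le e$ and $d\approx e$.
- Application respects $\approx$. Indeed, if $d\approx d'$ and $e\approx e'$, then both $d\,e$ and $d'\,e'$ are $\preceq\widehat d\,\widehat e$.
- The operations $\min$, $\max$ and $\sim$ are $\preceq$-monotonic. Hence the value of a body is $\preceq$-monotonic in the interpretation and in the state.
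- A constant that does not occur in a program is everywhere $\mathbf f$ in each equilibrium model. Minimality excludes the output $\mathbf t$. Totality then gives $\mathbf f$ on collapsed arguments, and monotonicity gives $\mathbf f$ on all arguments.

**Lemma A.1.** Let $\mathsf P_1\subseteq\mathsf P_2$. If every minimal model of $\mathsf P_1\cup\mathsf C$ is a model of $\mathsf P_2$, then $\mathsf C$ does not separate $\mathsf P_1$ and $\mathsf P_2$.

*Proof.* Every model of a program has a minimal model $\preceq$-below it. To obtain one, change $\mathbf t$ to $\mathbf t^*$ in the outputs of the constants that do not occur in the program, and minimize over the finitely many possible values of the others.

By assumption, a minimal model of $\mathsf P_1\cup\mathsf C$ is a model of the larger program $\mathsf P_2\cup\mathsf C$, and hence a minimal one. Conversely, let $\mathcal M$ be a minimal model of $\mathsf P_2\cup\mathsf C$, and take a minimal model $\mathcal N\preceq\mathcal M$ of $\mathsf P_1\cup\mathsf C$. Then $\mathcal N$ is a model of $\mathsf P_2\cup\mathsf C$, so $\mathcal N=\mathcal M$. The two programs thus have the same minimal models, and therefore the same equilibrium models. ∎

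**Lemma A.2.** Let $\mathcal M$ be a minimal model of $\mathsf P$. For each constant $\mathsf q$, let $B_{\mathsf q}$ be a $\preceq$-downward closed set of argument tuples. Put $\mathcal N(\mathsf q)\,\bar d=\min(\mathbf t^*,\mathcal M(\mathsf q)\,\bar d)$ for $\bar d\in B_{\mathsf q}$, and $\mathcal N(\mathsf q)\,\bar d=\mathcal M(\mathsf q)\,\bar d$ otherwise. Then $\mathcal N$ is an interpretation and $\mathcal N\preceq\mathcal M$.

Suppose moreover that $[\![\mathsf B]\!]_s(\mathcal N)\ne\mathbf t$ for every rule $\mathsf q\,\overline{\mathsf R}\leftarrow\mathsf B$ of $\mathsf P$ and every state $s$ with $s(\overline{\mathsf R})\in B_{\mathsf q}$. Then $\mathcal N=\mathcal M$.

*Proof.* We only change outputs from $\mathbf t$ to $\mathbf t^*$, and we do so on a downward closed set. So $\mathcal N(\mathsf q)$ is $\preceq$-monotonic and $\mathcal N(\mathsf q)\preceq\mathcal M(\mathsf q)$. For every rule and state,
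$$[\![\mathsf B]\!]_s(\mathcal N)\le[\![\mathsf B]\!]_s(\mathcal M)\le\mathcal M(\mathsf q)\,s(\overline{\mathsf R}).$$
Together with the additional hypothesis, this shows that $\mathcal N$ is a model of $\mathsf P$. Minimality gives $\mathcal N=\mathcal M$. ∎

**Proof of Lemma 3.1.** Three properties follow directly from Definition 3.3.

- **(S1)** If $(d,d',e)$ is related and $d_0\preceq d$, then $(d_0,d',e)$ is related.
- **(S2)** Every triple $(d,\widehat d,e)$ is related, because $\widehat d$ never outputs $\mathbf t^*$.
- **(S3)** Applying a related triple componentwise to a related triple gives a related triple.

Let $B_{\mathsf q}$ be the set of tuples $\bar d$ for which there is a related $(\bar d,\bar d',\bar e)$ with
$$\mathcal M(\mathsf q)\,\bar d'=\mathbf t^*\qquad\text{and}\qquad(\mathcal M(\mathsf q)\,\bar e_x)_{x\in X}\notin U.\tag{2}$$
By (S1), this set is downward closed. Let $\mathcal N$ be as in Lemma A.2. Since $\mathcal N(\mathsf q)\approx\mathcal M(\mathsf q)$ and $\mathcal N(\mathsf q)$ never outputs $\mathbf t$ on $B_{\mathsf q}$, the triple $(\mathcal N(\mathsf q),\mathcal M(\mathsf q),(\mathcal M(\mathsf q))_x)$ is related for every $\mathsf q$. It therefore suffices to show that $\mathcal N=\mathcal M$.

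Suppose that the hypothesis of Lemma A.2 fails. Then there are a rule $\mathsf q\,\overline{\mathsf R}\leftarrow\mathsf B$ and a state $s$ with $[\![\mathsf B]\!]_s(\mathcal N)=\mathbf t$ and $\bar d=s(\overline{\mathsf R})\in B_{\mathsf q}$. Choose $\bar d'$ and $\bar e$ as in (2). Define states $s'$ and $s_x$ by $s'(\overline{\mathsf R})=\bar d'$ and $s_x(\overline{\mathsf R})=\bar e_x$, giving every other variable the collapse of its value in $s$. By (S2), the values of each variable in $s$, $s'$ and $(s_x)_x$ form a related triple.

Since $\mathcal M$ is a model, (2) gives $[\![\mathsf B]\!]_{s'}(\mathcal M)\le\mathbf t^*$. So $\mathsf B$ is not empty, and it is either $\mathsf E$ or ${\sim}\mathsf E$ for some expression $\mathsf E$. By (S3) and induction on $\mathsf E$,
$$(v,v',w)=\big([\![\mathsf E]\!]_s(\mathcal N),\ [\![\mathsf E]\!]_{s'}(\mathcal M),\ ([\![\mathsf E]\!]_{s_x}(\mathcal M))_x\big)\in S_o.$$

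*Case 1:* $\mathsf B$ is ${\sim}\mathsf E$. Then $v=\mathbf f$, so $v'=\mathbf f$ and $[\![\mathsf B]\!]_{s'}(\mathcal M)=\mathbf t$, a contradiction.

*Case 2:* $\mathsf B$ is $\mathsf E$. Then $v=\mathbf t$. Since $v'\approx\mathbf t$ and $v'\le\mathbf t^*$, we have $v'=\mathbf t^*$, and so $w\in U$. As $\mathcal M$ is a model, $w_x\le\mathcal M(\mathsf q)\,\bar e_x$ for all $x$. Since $U$ is upward closed, this contradicts (2). ∎

**Proof of Proposition 3.1.** One direction is immediate. For the other, let $\mathsf C_0$ separate $\mathsf P_1$ and $\mathsf P_2$. After renaming, we may assume that it does not mention $\mathsf{and}$ or $\mathsf{neg}$. Obtain a unary program $\mathsf C$ from $\mathsf C_0$ by replacing each ${\sim}\mathsf E$ with $\mathsf{neg}\,\mathsf E$, and then combining the literals of each nonempty body by nested applications of $\mathsf{and}$.

Call an interpretation *standard* if it gives $\mathsf{and}$ and $\mathsf{neg}$ the values $\min$ and $\sim$. We have the following:

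- Every equilibrium model of $\mathsf P_i\cup\mathsf L\cup\mathsf C$ is standard, by Theorem 2.1(a,b).
- A model of $\mathsf L$ that is $\preceq$-below a standard interpretation is standard, since its values for the two constants are both $\ge$ and $\le$ the standard ones.
- The programs $\mathsf L\cup\mathsf C$ and $\mathsf C_0$ have the same standard models.

Hence the equilibrium models of $\mathsf P_i\cup\mathsf L\cup\mathsf C$ are exactly those of $\mathsf P_i\cup\mathsf C_0$, with the everywhere-$\mathbf f$ values of $\mathsf{and}$ and $\mathsf{neg}$ replaced by the standard ones. So $\mathsf L\cup\mathsf C$ separates $\mathsf P_1$ and $\mathsf P_2$. ∎

**Proof of Proposition 3.2.** In each case, let $\mathcal M$ be a minimal model of $\mathsf P_1\cup\mathsf C$, and put $p=\mathcal M(\mathsf p)$. Suppose that, in some state, the body of the additional rule exceeds its head. By Lemma A.1, it suffices to derive a contradiction.

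*Example 3.1.* No literal of the body is $\mathbf f$. The last three literals then force $\mathsf Q$ to be different from $\mathbf f$. So the head is at least $\mathbf t^*$, which means that the head is $\mathbf t^*$ and the body is $\mathbf t$. The rules of $\mathsf P_1$ now give
$$p\,\mathbf t\,\mathbf t=\mathbf t\qquad\text{and}\qquad p\,\mathbf t^*\,\mathbf t=p\,\mathbf t\,\mathbf t^*=\mathbf t^*.$$
Let $X$ be a singleton and let $U=\{\mathbf t\}$. The triples $(\mathbf t,\mathbf t^*,\mathbf t)$ and $(\mathbf t,\mathbf t,\mathbf t^*)$ are related, and $\mathsf P_1\cup\mathsf C$ is conjunction-free. Lemma 3.1 yields $p\,\mathbf t\,\mathbf t^*=\mathbf t$, a contradiction.

*Example 3.2.* Again the body forces $\mathsf Q$ to be different from $\mathbf f$, so the body is $\mathbf t$. This gives $p\,\mathbf f=\mathbf t$ and $p\,\mathbf t=\mathbf f$.

Define $\lhd$ by induction on types: $d\lhd e$ iff $d\,\bar a=\mathbf t$ implies $e\,\bar b=\mathbf t$ for all tuples with $\bar a\lhd\bar b$ componentwise. This relation is preserved by application and is $\preceq$-downward closed on the left. Every $d$ satisfies $d\lhd\top$, where $\top$ is everywhere $\mathbf t$.

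Let $B_{\mathsf q}$ consist of those $\bar d$ for which some $\bar e$ satisfies $\bar d\lhd\bar e$ and $\mathcal M(\mathsf q)\,\bar e\ne\mathbf t$. With $\mathcal N$ as in Lemma A.2, we have $\mathcal N(\mathsf q)\lhd\mathcal M(\mathsf q)$ for all $\mathsf q$. Suppose that the body of a rule for $\mathsf q$ is $\mathbf t$ under $\mathcal N$, with head arguments $\bar d\in B_{\mathsf q}$. All its literals are positive. So it is also $\mathbf t$ under $\mathcal M$ when the head variables receive the corresponding $\bar e$ and all other variables receive $\top$. This is impossible, since $\mathcal M$ is a model.

By Lemma A.2, $\mathcal N=\mathcal M$, and so $p\lhd p$. Since $\mathbf f\lhd\mathbf t$ and $p\,\mathbf f=\mathbf t$, we get $p\,\mathbf t=\mathbf t$, a contradiction. ∎

## Appendix B Proofs of Section 4

Fix an instance $(\Sigma,\mathcal E,u,u')$ of the word problem. We first restate it in terms of graphs.

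A *graph* has a set of vertices and a set of directed edges $(i,\sigma,j)$ with labels $\sigma\in\Sigma\cup\{\#,\mathit{stop}\}$. A *homomorphism* is a map on vertices that preserves labelled edges. A graph is *clean* if it has no $\mathit{stop}$ edge.

A *graph rule* is a pair $\rho=(\alpha,\beta)$, where $\alpha$ is a clean graph on $\{1,\dots,k\}$ and $\beta\supseteq\alpha$ is a graph on $\{1,\dots,k+l\}$, with $k,l\ge0$. To *apply* $\rho$ to a graph $\Gamma$ along a homomorphism $h:\alpha\to\Gamma$, we add $l$ new vertices, extend $h$ by sending $k+1,\dots,k+l$ to them in order, and add the images of the edges of $\beta$. A graph $H$ is *closed* under $\rho$ if every homomorphism $\alpha\to H$ extends to a homomorphism $\beta\to H$.

We use the following graph rules.

- The *start rule*: $\alpha$ is empty, and $\beta$ is a path labelled $u$ together with a $\#$ edge from its first to its last vertex.
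- For each equation of $\mathcal E$, read in either direction as $\omega=\omega'$: $\alpha$ is a path labelled $\omega$, and $\beta$ adds a path labelled $\omega'$ with the same endpoints and new interior vertices.
- The *final rule*: $\alpha$ is a path labelled $u'$ together with a $\#$ edge from its first to its last vertex, and $\beta$ adds a $\mathit{stop}$ edge between these two vertices.

**Lemma B.1.** If the instance is positive, then some sequence of applications leads from the empty graph to a graph that is not clean. Otherwise, some nonempty clean graph $H$ is closed under all the graph rules.

*Proof.* In the positive case, apply the start rule and then follow a rewriting of $u$ to $u'$. After each step, the current word labels a walk between the endpoints of the $\#$ edge. At the end, the final rule applies.

Otherwise, let the vertices of $H$ be the elements of the monoid presented by $\Sigma$ and $\mathcal E$. Its edges are $(m,\sigma,m\sigma)$ for $\sigma\in\Sigma$, together with $(1,\#,u)$. From each vertex $m$ there is exactly one walk with a given label $\omega\in\Sigma^*$, and it ends in $m\omega$. Hence $H$ is closed under the start rule and the equation rules. The graph $\alpha$ of the final rule has no homomorphism to $H$, since $u\ne u'$ in the monoid. ∎

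We now define the specification. A *test graph* is a clean graph whose vertex set is a nonempty subset of $\{1,2,3\}$. There are finitely many test graphs. For $a\in\{1,2,3\}$, let $\langle a\rangle\in V^3$ have $\mathbf f$ in position $a$ and $\mathbf t$ in the other two positions.

To a graph rule $\rho=(\alpha,\beta)$, with $k$ and $l$ as above, we assign the type
$$\gamma_\rho=o^{3k}\to(o^{3l}\to o)\to o.$$
We write its arguments as $\bar y=(y_{i,a})_{i\le k,\,a\le3}$ and $K$. By $K[v]$ we mean the result of giving the value $v$ to all arguments of $K$. For every test graph $A$, and for three further indices $+$, $*$ and $0$, we define an element of $[\![\gamma_\rho]\!]$:

- $g^+_\rho\,\bar y\,K$ is the minimum of the values $\bar y$ and $K[\mathbf t]$.
- $g^*_\rho\,\bar y\,K$ is $\mathbf f$ if one of the values $\bar y$ and $K[\mathbf t^*]$ is $\mathbf f$. Otherwise it is their maximum.
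- $g^0_\rho\,\bar y\,K$ is $\mathbf t^*$ if all the values $\bar y$ are $\mathbf f$ and $K[\mathbf f]\ne\mathbf t$. Otherwise it is $\mathbf t$.
- $g^A_\rho\,\bar y\,K$ is $\mathbf f$ if some homomorphism $\theta:\alpha\to A$ satisfies both conditions below. Otherwise it is $\mathbf t$.
  - **(G1)** $y_{i,\theta(i)}=\mathbf f$ for all $i\le k$.
  - **(G2)** $K\,\langle\theta'(k+1)\rangle\cdots\langle\theta'(k+l)\rangle=\mathbf f$ for every homomorphism $\theta':\beta\to A$ that extends $\theta$.

All these functions are $\preceq$-monotonic. This is because raising the arguments under $\preceq$ does not affect which of the $y_{i,a}$ and which outputs of $K$ are $\mathbf f$, and it preserves those that are $\mathbf t$.

Let $\pi=\gamma_{\rho^1}\to\cdots\to\gamma_{\rho^N}\to o$, where $\rho^1,\dots,\rho^N$ are all the graph rules. This type has order three. Write $\bar g^c$ for the tuple $(g^c_{\rho^1},\dots,g^c_{\rho^N})$, and put
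$$\Phi=\{(\bar g^+,\mathbf t),\ (\bar g^*,\mathbf t^*),\ (\bar g^0,\mathbf t^*)\}\ \cup\ \{(\bar g^A,\mathbf f)\mid A\text{ is a test graph}\}.$$
Both $\pi$ and $\Phi$ are computable from the instance.

**Proof of Theorem 4.1, part 1.** By Lemma B.1, there is a sequence $\Gamma_0,\dots,\Gamma_n$ in which $\Gamma_0$ is empty, $\Gamma_n$ is not clean, and $\Gamma_j$ results from $\Gamma_{j-1}$ by applying a graph rule $\rho_j$ along a homomorphism $h_j$.

For each vertex $m$ of $\Gamma_n$, take a block $\mathbf Z_m$ of three variables of type $o$. Let $\overline{\mathsf Z}_j$ list the blocks of the vertices of $\Gamma_j$ in order of creation. Let $\overline{\mathsf G}$ list one variable $\mathsf G_\rho:\gamma_\rho$ for each graph rule. With $\mathsf q_0=\mathsf p$ and fresh constants $\mathsf q_1,\dots,\mathsf q_n$, the program $\mathsf C$ is
$$\begin{array}{lcll}
\mathsf q_{j-1}\,\overline{\mathsf G}\,\overline{\mathsf Z}_{j-1}&\leftarrow&\mathsf G_{\rho_j}\,\mathbf Z_{h_j(1)}\cdots\mathbf Z_{h_j(k)}\,(\mathsf q_j\,\overline{\mathsf G}\,\overline{\mathsf Z}_{j-1})&\quad(1\le j\le n)\\
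\mathsf q_n\,\overline{\mathsf G}\,\overline{\mathsf Z}_n&\leftarrow&\mathsf Z
\end{array}$$
Here $k$ is the parameter of $\rho_j$, and $\mathsf Z$ is the first variable of $\overline{\mathsf Z}_n$. This program is plain and has order three.

Put $Q_j=\mathcal M_{\mathsf C}(\mathsf q_j)$. For a map $\eta$ from the vertices of $\Gamma_j$ to $\{1,2,3\}$, let $\langle\eta\rangle$ list the codes $\langle\eta(m)\rangle$ in order of creation. Using (1), we show by downward induction on $j$ that
$$(Q_j\,\bar g^+)[\mathbf t]=\mathbf t,\qquad(Q_j\,\bar g^*)[\mathbf t^*]=\mathbf t^*,\qquad(Q_j\,\bar g^0)[\mathbf f]\ne\mathbf t,\qquad Q_j\,\bar g^A\,\langle\eta\rangle=\mathbf f,$$
where the last claim concerns every test graph $A$ and every homomorphism $\eta:\Gamma_j\to A$.

For $j=n$, the first three values are $\mathbf t$, $\mathbf t^*$ and $\mathbf f$. The last claim is vacuous, since $\Gamma_n$ is not clean.

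In the step from $j$ to $j-1$, the first three claims follow at once from the definitions of $g^+$, $g^*$ and $g^0$, and the third value is exactly $\mathbf t^*$. For the last claim, let $\eta:\Gamma_{j-1}\to A$ be a homomorphism and put $\theta=\eta\circ h_j$. Condition (G1) holds by the definition of the codes. Every homomorphism $\theta':\beta\to A$ extending $\theta$ determines an extension of $\eta$ to a homomorphism $\Gamma_j\to A$, which sends the new vertices to $\theta'(k+1),\dots,\theta'(k+l)$. So (G2) follows from the induction hypothesis.

For $j=0$, we conclude that $Q_0$ meets $\Phi$. ∎

Assume now that the instance is not positive, and take $H$ from Lemma B.1. Let $X$ consist of the index $0$ and of all pairs $(A,\eta)$, where $A$ is a test graph and $\eta:H\to A$ is a homomorphism. Let $U$ be the set of rows $w\in V^X$ that satisfy the following two conditions:

- **(U1)** $w_0=\mathbf t$, or $w_{A,\eta}\ne\mathbf f$ for some $(A,\eta)$.
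- **(U2)** If $w_0=\mathbf f$, then there are a vertex $m$ of $H$ and a number $b\in\{1,2,3\}$ such that $\eta(m)=b$ whenever $w_{A,\eta}=\mathbf f$.

Both conditions are preserved when entries of $w$ increase under $\le$. So $U$ is upward closed, and Definition 3.3 applies.

Call a test graph *complete* if it has all possible edges, loops included, whose label is not $\mathit{stop}$. Every map from $H$ to a complete test graph is a homomorphism.

For a vertex $m$ of $H$ and $a\in\{1,2,3\}$, define a row $z^{m,a}$ as follows. Its entry at $0$ is $\mathbf f$, and its entry at $(A,\eta)$ is the $a$-th component of $\langle\eta(m)\rangle$. This row satisfies (U2) with $b=a$. It satisfies (U1) at the complete test graph on a single vertex other than $a$. Hence
$$(\mathbf t,\mathbf t^*,z^{m,a})\in S_o.\tag{3}$$

**Lemma B.2.** For every graph rule $\rho$, the triple $(g^+_\rho,g^*_\rho,(g^x_\rho)_{x\in X})$ is related, where $g_\rho^{(A,\eta)}$ stands for $g_\rho^A$.

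*Proof.* We have $g^+_\rho\approx g^*_\rho$, because $K[\mathbf t]\approx K[\mathbf t^*]$ for every $K$.

Take related arguments $(y_{i,a},y'_{i,a},w^{i,a})$ and $(K,K',(K_x)_x)$ such that $g^+_\rho\,\bar y\,K=\mathbf t$ and $g^*_\rho\,\bar y'\,K'=\mathbf t^*$. Then every $y_{i,a}$ is $\mathbf t$ and every $y'_{i,a}$ is $\mathbf t^*$, so every $w^{i,a}$ lies in $U$. Moreover,
$$K[\mathbf t]=\mathbf t\qquad\text{and}\qquad K'[\mathbf t^*]=\mathbf t^*.\tag{4}$$

We must show that the row $(g^x_\rho\,\bar w_x\,K_x)_x$ lies in $U$. It satisfies (U2), since $g^0_\rho$ never outputs $\mathbf f$. Suppose that it violates (U1). Then its entry at $0$ is $\mathbf t^*$, and all its other entries are $\mathbf f$.

The entry at $0$ shows that $K_0[\mathbf f]\ne\mathbf t$ and that $w^{i,a}_0=\mathbf f$ for all $i,a$. Let $m_{i,a}$ and $b_{i,a}$ be the vertex and the number that (U2) provides for $w^{i,a}$.

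The entry at $(A,\eta)$ provides a homomorphism $\theta_{A,\eta}:\alpha\to A$ that satisfies (G1) and (G2) for the arguments $\bar w_{A,\eta}$ and $K_{A,\eta}$. By (G1) and (U2),
$$\theta_{A,\eta}(i)=a\quad\text{implies}\quad\eta(m_{i,a})=b_{i,a}.\tag{5}$$

*Claim 1: $b_{i,a}=a$ for all $i,a$.* Apply (5) to the complete test graph on $\{a\}$. There, both $\eta$ and $\theta_{A,\eta}$ are constantly $a$.

*Claim 2: $m_{i,1}=m_{i,2}=m_{i,3}$ for all $i$.* Suppose that this fails for some $i$. Then, for every vertex $m$ of $H$, the set $\{a\mid m_{i,a}=m\}$ is a proper subset of $\{1,2,3\}$. Choose $\eta(m)$ outside it. The map $\eta$ is a homomorphism to the complete test graph $A$ on $\{1,2,3\}$, and $\eta(m_{i,a})\ne a$ for all $a$. For $a=\theta_{A,\eta}(i)$, this contradicts (5) and Claim 1.

Write $h(i)$ for the common vertex in Claim 2. By (5) and Claim 1, $\theta_{A,\eta}=\eta\circ h$ for all $(A,\eta)$.

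*Claim 3: $h$ is a homomorphism from $\alpha$ to $H$.* Suppose that $(i,\sigma,j)$ is an edge of $\alpha$ but $(h(i),\sigma,h(j))$ is not an edge of $H$. Let $\eta$ send $h(i)$ to $1$, send $h(j)$ to $2$ if it differs from $h(i)$, and send all other vertices to $3$. Let $A$ be the complete test graph on $\{1,2,3\}$ with the edge $(\eta(h(i)),\sigma,\eta(h(j)))$ removed. Each endpoint of that edge has exactly one preimage, so $\eta:H\to A$ is a homomorphism. But $\theta_{A,\eta}=\eta\circ h$ sends an edge of $\alpha$ to the removed edge, a contradiction.

Since $H$ is closed under $\rho$, the map $h$ extends to a homomorphism $h':\beta\to H$. Apply the related triple $(K,K',(K_x)_x)$ to the $3l$ related triples $(\mathbf t,\mathbf t^*,z^{h'(i),a})$ given by (3), for $k<i\le k+l$ and $a\le3$. By (4), the resulting row $w$ lies in $U$.

On the other hand, $w_0=K_0[\mathbf f]\ne\mathbf t$. For every $(A,\eta)$, the homomorphism $\eta\circ h'$ extends $\theta_{A,\eta}$, so (G2) gives
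$$w_{A,\eta}=K_{A,\eta}\,\langle\eta(h'(k+1))\rangle\cdots\langle\eta(h'(k+l))\rangle=\mathbf f.$$
Thus $w$ violates (U1), a contradiction. ∎

**Proof of Theorem 4.1, part 2.** Suppose that $\mathcal M$ is a minimal model of a conjunction-free program and that $p=\mathcal M(\mathsf p)$ meets $\Phi$. Then $p\,\bar g^+=\mathbf t$ and $p\,\bar g^*=\mathbf t^*$. By Lemmas 3.1 and B.2, the row $(p\,\bar g^x)_{x\in X}$ lies in $U$. But according to $\Phi$, this row is $\mathbf t^*$ at $0$ and $\mathbf f$ elsewhere, so it violates (U1). ∎

**Proof of Theorem 4.2.** By Theorem 4.1, an instance of the word problem is positive iff one of the finitely many total elements that meet $\Phi$ is definable by a stratified conjunction-free program. This proves undecidability at order three.

Now let $\pi=\pi_1\to\cdots\to\pi_n\to o$ have order at most two, so that $\pi_i=o^{k_i}\to o$ with $k_i\ge0$. Let $X$ be the finite set of argument tuples $x=(x_1,\dots,x_n)$ for $\pi$, and regard the elements of $[\![\pi]\!]$ as rows. Let $W\subseteq V^X$ be the least set that contains the constant rows $\mathbf f$ and $\mathbf t$ and is closed under pointwise $\max$, pointwise $\sim$, and the operations
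$$(w^1,\dots,w^{k_i})\mapsto(x_i\,w^1_x\cdots w^{k_i}_x)_{x\in X}\qquad(1\le i\le n).$$
The set $W$ is computable. We show that it consists exactly of the definable elements.

Every row of $W$ has a non-recursive conjunction-free definition, with a fresh constant $\mathsf q$ for each generation step. The row $\mathbf f$ needs no rule, the row $\mathbf t$ needs a fact, and $\max$ needs two rules. The remaining operations are expressed by
$$\mathsf q\,\overline{\mathsf R}\leftarrow{\sim}(\mathsf q_1\,\overline{\mathsf R})\qquad\text{and}\qquad\mathsf q\,\overline{\mathsf R}\leftarrow\mathsf R_i\,(\mathsf q_1\,\overline{\mathsf R})\cdots(\mathsf q_{k_i}\,\overline{\mathsf R}).$$

For the converse, call a family $(e_x)_{x\in X}$ *coherent* if $e_x\approx e_y$ whenever $x\approx y$ componentwise. The rows of $W$ are coherent, since they belong to $[\![\pi]\!]$.

Moreover, $W$ contains every coherent row with entries in $\{\mathbf f,\mathbf t\}$. Indeed, it contains the rows $({\sim}(x_i\,\bar c))_x$ for all $i$ and all $\bar c\in\{\mathbf f,\mathbf t\}^{k_i}$. Two tuples $x,y$ receive the same entries in all these rows iff $x\approx y$. Finally, the two-valued rows of $W$ are closed under the Boolean operations.

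By induction on types, call a family $(e_x)_x$ *good* if it is coherent and $(e_x\,\bar b_x)_x\in W$ for all full argument tuples $\bar b$ of good families. At type $o$, the good families are exactly the rows of $W$. Good families are closed under componentwise application, and each family $(x_i)_{x\in X}$ is good.

Call an element good if the corresponding constant family is good. Every collapse $\widehat e$ is good, because it produces coherent two-valued rows. In particular, the everywhere-$\mathbf f$ elements are good.

Suppose that $\mathcal I$ gives good values to all constants, and let $e$ be the new value that (1) computes for a constant of a conjunction-free program. By $\preceq$-monotonicity, the maximum in (1) is unchanged if existential variables range over collapses only. So, for good families $\bar b$, the row $(e\,\bar b_x)_x$ is a finite maximum of rows $([\![\mathsf B]\!]_{s_x}(\mathcal I))_x$, where $s_x$ gives the head variables the values $\bar b_x$ and gives each existential variable a collapse that does not depend on $x$. Each such row lies in $W$, because $\mathsf B$ has at most one literal and application preserves goodness. Hence $e$ is good.

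By Theorem 2.1(b), every element $d\in[\![\pi]\!]$ that is definable by a stratified conjunction-free program is therefore good. Applying it to the families $(x_i)_x$ shows that $d\in W$. ∎

## Appendix C Proofs of Section 5

Let $\pi=\pi_1\to\cdots\to\pi_n\to o$ and $\Phi$ be given by Theorem 4.1. Let $\mathcal T$ be the least set of types that contains $\pi_1,\dots,\pi_n$ and $o\to o$ and is closed under taking argument types. Its members have order at most two. For each $\tau\in\mathcal T$ and each $d\in[\![\tau]\!]$, take a variable $\mathsf Y_d:\tau$. Let $\overline{\mathsf Y}$ list all these variables.

We describe each element by its table of values, as Charalambidis et al. (2026, Appendix B) do, but with variables in place of defined constants. Let $D$ be the finite set consisting of the following pairs:

- $(\mathsf Y_d\,\mathsf Y_{e_1}\cdots\mathsf Y_{e_k},\ d\,e_1\cdots e_k)$, for every $d$ of a type in $\mathcal T$ and every full argument tuple $e_1,\dots,e_k$ for $d$. The case $k=0$ gives the pairs $(\mathsf Y_v,v)$ for $v\in V$.
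- $(\mathsf p\,\mathsf Y_{d_1}\cdots\mathsf Y_{d_n},\ v)$, for every $(\bar d,v)\in\Phi$.

With a fresh constant $\mathsf r$, put
$$\mathsf P_1=\{\mathsf r\,\overline{\mathsf Y}\leftarrow\mathsf E\mid(\mathsf E,\mathbf t^*)\in D\},\qquad\mathsf P_2=\mathsf P_1\cup\{\mathsf r\,\overline{\mathsf Y}\leftarrow\mathsf B\}.$$
The body $\mathsf B$ has one literal for each $(\mathsf E,v)\in D$. This literal is $\mathsf E$ if $v=\mathbf t$, it is ${\sim}\mathsf E$ if $v=\mathbf f$, and it is $\mathsf Y_\nu\,\mathsf E$ if $v=\mathbf t^*$, where $\nu$ is double negation.

Both programs are computable from $\Phi$, are non-recursive, have order three, and mention only the constants $\mathsf p$ and $\mathsf r$. The program $\mathsf P_1$ is plain.

**Lemma C.1.** If $\mathcal M$ is a model of $\mathsf P_1$ but not of $\mathsf P_2$, then $\mathcal M(\mathsf p)$ meets $\Phi$.

*Proof.* Take a state $s$ in which $\mathsf B$ exceeds $\mathsf r\,\overline{\mathsf Y}$, and evaluate everything under $s$ and $\mathcal M$. Then $\mathsf r\,\overline{\mathsf Y}$ is at most $\mathbf t^*$, and no literal of $\mathsf B$ is $\mathbf f$. We show that $\mathsf E$ has the value $v$ for every $(\mathsf E,v)\in D$.

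If $v=\mathbf f$, this follows from the literal ${\sim}\mathsf E$. In particular, $s(\mathsf Y_{\mathbf f})=\mathbf f$ and $s(\mathsf Y_\nu)(\mathbf f)=\mathbf f$.

If $v=\mathbf t^*$, the literal $\mathsf Y_\nu\,\mathsf E$ now shows that $\mathsf E$ is not $\mathbf f$. The rule $\mathsf r\,\overline{\mathsf Y}\leftarrow\mathsf E$ of $\mathsf P_1$ shows that $\mathsf E$ is at most $\mathbf t^*$. So it is exactly $\mathbf t^*$.

Since $(\mathsf Y_{\mathbf t^*},\mathbf t^*)\in D$, the head $\mathsf r\,\overline{\mathsf Y}$ is at least $\mathbf t^*$. Hence $\mathsf B$ is $\mathbf t$, which settles the case $v=\mathbf t$.

By induction on the type of $d$, the pairs of the first kind now give $s(\mathsf Y_d)=d$ for all $d$. The pairs of the second kind then say that $\mathcal M(\mathsf p)$ meets $\Phi$. ∎

**Proof of Theorem 5.1.** Suppose that the instance is positive. Take the plain program $\mathsf C$ from Theorem 4.1, chosen so that it does not mention $\mathsf r$. The program $\mathsf P_1\cup\mathsf C$ is non-recursive. By (1), its equilibrium model $\mathcal M$ agrees with $\mathcal M_{\mathsf C}$ on $\mathsf p$, so $\mathcal M(\mathsf p)$ meets $\Phi$.

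In a state with $s(\mathsf Y_d)=d$ for all $d$, every pair $(\mathsf E,v)\in D$ satisfies $[\![\mathsf E]\!]_s(\mathcal M)=v$. So $\mathsf B$ has the value $\mathbf t$, whereas (1) gives $\mathsf r\,\overline{\mathsf Y}$ the value $\mathbf t^*$. Thus $\mathcal M$ is not a model of $\mathsf P_2$, and $\mathsf C$ separates the two programs.

Suppose now that the instance is not positive, and let $\mathsf C$ be any conjunction-free context. It may use $\mathsf p$ and $\mathsf r$ freely, in heads and in bodies. The program $\mathsf P_1\cup\mathsf C$ is conjunction-free, so by Theorem 4.1 none of its minimal models makes $\mathsf p$ meet $\Phi$. By Lemma C.1, all of them are models of $\mathsf P_2$. By Lemma A.1, $\mathsf C$ does not separate $\mathsf P_1$ and $\mathsf P_2$. ∎

**Proof of Theorem 5.2.** By Theorem 5.1, $\mathsf P_1\equiv_{\mathcal C}\mathsf P_2$ holds iff the instance is not positive. This proves $\Pi^0_1$-hardness.

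Whether a given context separates two given programs is decidable. Indeed, all domains are finite and computable, and the constants that do not occur are everywhere $\mathbf f$ in equilibrium models. If membership in $\mathcal C$ is decidable, then $\not\equiv_{\mathcal C}$ is therefore recursively enumerable. ∎

**Proof of Corollary 5.1.** Up to renaming variables and constants that do not occur in $\mathsf P_1\cup\mathsf P_2$, there are only finitely many contexts of a given size, and they can be listed effectively. A computable bound would thus make $\equiv_{\mathcal C}$ decidable, contrary to Theorem 5.2. ∎
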